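# Exactly Optimal Outcomes in Strategyproof Facility Location: How Often Can the $L_p$ Norm of Costs Be Minimized?

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner must place one facility on the real line for $n$ agents whose locations are private. Each agent wants to minimize his expected distance to the facility, and the planner wants to minimize the $L_p$ norm of the distances. For $p=1$, $2$ and $\infty$ there are strategyproof mechanisms that choose an exactly optimal location with probability at least $1/2$ on every profile. Feigenbaum, Sethuraman and Ye showed that for integer $p>2$ this probability must vanish as $n$ grows, provided the mechanism is a fixed mixture of the optimum, dictatorships and generalized medians.

We remove the restriction on the mechanism, and show that $1$, $2$ and $\infty$ are the only exponents for which the probability can stay bounded away from zero. For fixed $2<p<\infty$, the largest probability that a strategyproof mechanism can guarantee is $\Theta(1/\log n)$. In this range we also determine what such a guarantee costs. For large $n$, and any $\alpha$ up to a small constant times $1/\log n$, the best approximation ratio of a strategyproof mechanism that always chooses the optimum with probability at least $\alpha$ is
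$$\Theta\Big(1+\alpha\,(\alpha n)^{\frac{p-2}{p(p-1)}}\Big).$$
For fixed $1<p<2$, the largest probability lies between $1/(n+1)$ and $O(n^{-\gamma})$, for some $\gamma>0$ depending on $p$.

## 1 Introduction

We study the choice of a location for one facility that serves $n$ agents on a line. The agents report where they are, and a planner, who cannot use payments, selects a point or a lottery over points. An agent's cost is his expected distance to the facility. The planner would like to minimize the $L_p$ norm of the distances, but for $p>1$ an agent can pull the minimizer towards himself by exaggerating. She therefore confines herself to *strategyproof* mechanisms, under which no misreport is profitable.

The standard mechanisms for this problem keep the optimal location, and mix it with outcomes that make exaggeration costly. For $p=\infty$, the LRM mechanism of Procaccia and Tennenholtz [9] chooses the optimum with probability $1/2$, and each of the two extreme reports with probability $1/4$. For $p=2$, Feldman and Wilf [5] choose the optimum, which is the average, with probability $1/2$, and a uniformly random report otherwise. Aziz et al. [1] show that $1/2$ cannot be increased in this mixture. For $p=1$ no mixing is needed, since the median is optimal and strategyproof [7].

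Feigenbaum, Sethuraman and Ye [4] took up general $p$. They proved that the median has approximation ratio $2^{1-1/p}$, and that no deterministic strategyproof mechanism does better. They then examined mixtures of the optimum, dictatorships and generalized medians (order statistics), with weights that do not depend on the profile. For integer $p>2$, the proof of their Theorem 3 shows that the weight of the optimum is $O(1/\log n)$, so these mixtures cannot beat the median. They asked whether the success of randomization at $p=2$ and $p=\infty$ is a coincidence.

As far as beating the median is concerned, it is not. Chan, Lin and Wang [3] recently showed that the Feldman–Wilf mechanism has ratio at most $(2^{1-2/p}+2^{1-1/p})/2$ for all $p\ge2$. That mechanism uses the average in place of the $L_p$ optimum, however. It leaves open whether the obstacle found in [4] comes from the restricted class of mixtures or from the optimum itself. A general mechanism may adapt its weights to the profile, use points that nobody reported, and leave the convex hull of the reports. We know of no earlier bound that tends to zero for such mechanisms. The corresponding question in voting, namely how likely a strategyproof rule can be to select the Condorcet winner, is studied by Brandt, Lederer and Romen [2].

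In this paper we show that the obstacle comes from the optimum itself. Section 2 sets up the model. Section 3 treats $2<p<\infty$. We first prove that the largest probability with which a strategyproof mechanism can always choose the optimum is $\Theta(1/\log n)$. Thus the bound of [4] holds for all mechanisms and for non-integer $p$, and its order cannot be improved. We then find, up to constant factors, the tradeoff between this probability and the approximation ratio. In particular, for any fixed ratio above that of the median, the largest probability is $\Theta(n^{-(p-2)/(p^2-2)})$. Section 4 treats $1<p<2$ by a different argument. There the probability is polynomially small, whatever the approximation ratio. None of the negative results assumes anonymity, unanimity, continuity, or shift or scale invariance. Section 5 lists some open questions.

## 2 Model

There are $n\ge2$ agents, and a *profile* is a vector $\mathbf x=(x_1,\dots,x_n)\in\mathbb R^n$. It is *unanimous* if all its coordinates are equal. We write $x_{[1]}\le\dots\le x_{[n]}$ for its order statistics, and $j^*=\min\{j,n+1-j\}$. A *mechanism* $f$ maps each profile to a probability distribution on $\mathbb R$ with finite mean. The cost of an agent at $z$ when $\mathbf x$ is reported is
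$$G_f(z,\mathbf x)=\mathbb E_{y\sim f(\mathbf x)}|y-z|.$$

**Definition 1.** A mechanism $f$ is *strategyproof* if $G_f(x_i,\mathbf x)\le G_f(x_i,(x_i',\mathbf x_{-i}))$ for all $\mathbf x$, $i$ and $x_i'$.

The social cost of a location $y$ is $sc(\mathbf x,y)=(\sum_i|x_i-y|^p)^{1/p}$. The *approximation ratio* of $f$ is the least $\rho\in[1,\infty]$ such that $\mathbb E_{y\sim f(\mathbf x)}\,sc(\mathbf x,y)\le\rho\min_y sc(\mathbf x,y)$ on all profiles.

Unless stated otherwise, $p\in(1,\infty)$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. The threshold in "large $n$" also depends only on $p$. Put
$$q=p-1,\qquad \psi(u)=\operatorname{sgn}(u)|u|^q,\qquad F_{\mathbf x}(y)=\sum_i\psi(x_i-y).$$
The function $F_{\mathbf x}$ is continuous and strictly decreasing, and its zero $T(\mathbf x)$ is the unique optimal location. The map $T$ is continuous, is strictly increasing in each coordinate, and commutes with shifts.

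**Definition 2.** The *hit probability* of $f$ is $\inf_{\mathbf x}\mathbb P_{y\sim f(\mathbf x)}(y=T(\mathbf x))$. We let $\pi_p(n)$ be the supremum of the hit probabilities of strategyproof mechanisms for $n$ agents.

**Example.** With two agents the optimum is the midpoint, so LRM gives $\pi_p(2)\ge1/2$. For general $n$, choose each of $T(\mathbf x),x_1,\dots,x_n$ with probability $1/(n+1)$. A misreport by $r$ moves $T$ by at most $|r|$, and puts the agent's own report at distance $|r|$ from him. This mechanism is therefore strategyproof, and $\pi_p(n)\ge1/(n+1)$.

Our negative results use only the following properties of $G_f$.

**Definition 3.** A *cost system* is a function $G:\mathbb R\times\mathbb R^n\to\mathbb R$ that is convex and $1$-Lipschitz in its first argument and satisfies the inequality of Definition 1. The *weight* of $G(\cdot,\mathbf x)$ at $t$ is half the jump of its derivative at $t$. A *$\lambda$-system* is a cost system with weight at least $\lambda$ at $T(\mathbf x)$ for every $\mathbf x$.

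The weight of $G_f(\cdot,\mathbf x)$ at $t$ is the probability that $f(\mathbf x)$ gives to $t$. So a strategyproof mechanism with hit probability at least $\lambda$ yields a $\lambda$-system. The weight at $t$ is at least $\lambda$ exactly when $G(\cdot,\mathbf x)-\lambda|\cdot-t|$ is convex, and in that case this difference is $(1-\lambda)$-Lipschitz.

We will use two simple lemmas throughout. Part (a) of the first is the familiar partial group strategyproofness [5, 6]. The second is the "boomerang" property of Feldman and Wilf [5].

**Lemma 1.** *Let $G$ be a cost system.*

*(a) If $\mathbf x'$ arises from $\mathbf x$ by moving some of the agents located at $z$, then $G(z,\mathbf x)\le G(z,\mathbf x')$.*

*(b) Suppose $\mathbf x$ and $\mathbf x'$ agree outside a set $I$ of agents. If an interval of length $\ell$ contains $z$, $z'$, and $x_i,x_i'$ for all $i\in I$, then $|G(z,\mathbf x)-G(z',\mathbf x')|\le4\ell$.*

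*Proof.* For (a), move the agents one at a time.

For (b), suppose a group of agents moves from $a$ to $b$, turning a profile $\mathbf u$ into $\mathbf u'$. Applying (a) in both directions, together with the Lipschitz property, gives $|G(a,\mathbf u)-G(b,\mathbf u')|\le|a-b|$. Starting from $(z,\mathbf x)$, move the first argument to the right end of the interval. Then sweep it to the left end, carrying along every agent of $I$ that it meets. The value of $G$ changes by at most $2\ell$ in total. Starting from $(z',\mathbf x')$ leads to the same final point and profile. ∎

**Lemma 2.** *If $\mathbf x'=(x_i',\mathbf x_{-i})$, then $|x'_{[j]}-x_i|-|x_{[j]}-x_i|=|x'_{[j]}-x_{[j]}|$ for every $j$.*

*Proof.* Say $x_i'>x_i$. The order statistics below $x_i$ do not change, and the others weakly increase. ∎

## 3 The Case $2<p<\infty$

Throughout this section,
$$s=p-2=q-1>0,\qquad \beta=\frac{s}{pq},\qquad\text{so that}\qquad \frac{\beta}{1+\beta}=\frac{p-2}{p^2-2}.$$

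### 3.1 The Largest Hit Probability

If the optimum receives positive probability, the cost function has a kink there, so it rises on at least one side. We move the evaluation point a short step to that side. Agents located at the new point then move so as to make it the optimum, which by strategyproofness cannot lower the cost there. Repeating this drives up the cost at the optimum. Because $p>2$, agents close to the optimum offer little resistance to its motion, and so few agents have to move.

**Lemma 3.** *Let $G$ be a $\lambda$-system for $n$ agents, with $0<\lambda\le1$. Put $A=1+q3^s$, $J=\lceil1/\lambda\rceil$ and $k=(nJ^s)^{1/q}$. Suppose $\tau\ge1$ satisfies*
$$3Jk\,e^{2A\tau}\le n.\tag{1}$$
*Then there are profiles $\mathbf x^0,\mathbf x\in[-2,2]^n$ with*
$$G(T(\mathbf x),\mathbf x)\ge G(0,\mathbf x^0)+\frac{\lambda\tau}{2}\qquad\text{and}\qquad sc(\mathbf x,T(\mathbf x))^p\le2\cdot3^p\,k\,e^{2A\tau}.$$

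*Proof.* Let $w=1/k\le1$. Then
$$Jw=(J/n)^{1/q}\le1,\qquad n(Jw)^s=k.$$
Call the points $jw$, for integers $|j|\le J$, *sites*. In $\mathbf x^0$, place $\lfloor n/(3J)\rfloor$ agents at each site and all remaining agents at $0$. By symmetry, $T(\mathbf x^0)=0$.

We construct profiles $\mathbf x^t\in[-2,2]^n$, for $t\le\lceil\tau k\rceil$, such that $z_t=T(\mathbf x^t)$ is always a site. Each agent moves at most once. Let $k_t$ be the number of agents moved in the first $t$ steps.

Given $\mathbf x^t$, define $\Psi_t(z)=G(z,\mathbf x^t)-\lambda z^2/(2w)$. The weight at $z_t$ is at least $\lambda$, so
$$\Psi_t(z_t+w)+\Psi_t(z_t-w)-2\Psi_t(z_t)\ge2\lambda w-\lambda w=\lambda w.$$
Choose $z_{t+1}\in\{z_t-w,z_t+w\}$ with $\Psi_t(z_{t+1})\ge\Psi_t(z_t)+\lambda w/2$. An outward step from $\pm Jw$ changes $\Psi_t$ by at most $w-\lambda(2J+1)w/2<0$. Hence $z_{t+1}$ is a site.

Let $\varphi=|F_{\mathbf x^t}(z_{t+1})|>0$. Every point between $z_t$ and $z_{t+1}$ is within distance $3$ of the moved agents, and within distance $2Jw$ of the others. Since $F_{\mathbf x^t}(z_t)=0$ and $\psi'(u)=q|u|^s$,
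$$\varphi\le qw\big(3^sk_t+n(2Jw)^s\big)\le q3^s\,w\,(k_t+k).$$
Take $m=\lceil\varphi\rceil$ unmoved agents at $z_{t+1}$, and move them a distance $(\varphi/m)^{1/q}\le1$ in the direction of $z_{t+1}-z_t$. The resulting profile $\mathbf x^{t+1}$ lies in $[-2,2]^n$, and $F_{\mathbf x^{t+1}}(z_{t+1})=0$.

We must check that these $m$ agents exist. Since $wk=1$, we have $m\le1+\varphi\le Aw(k_t+k)$. Also $(t+1)w\le\tau+w\le2\tau$. By induction and (1),
$$k_t+m+k\le(1+Aw)^{t+1}k\le ke^{2A\tau}\le n/(3J).$$
So the total number of agents needed never exceeds the number initially placed at a single site.

By Lemma 1(a), $\Psi_{t+1}(z_{t+1})\ge\Psi_t(z_{t+1})\ge\Psi_t(z_t)+\lambda w/2$. Let $\mathbf x$ be the final profile. Summing over the $\lceil\tau k\rceil$ steps and dropping the quadratic term gives the first claim. For the second, the moved agents contribute at most $3^pke^{2A\tau}$, and the others at most $n(2Jw)^p\le2^pk$. ∎

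**Theorem 1.** *For $2<p<\infty$ and all $n\ge2$,*
$$\frac1{3+2\ln n}\le\pi_p(n)\le\frac{C}{\ln n}.$$

*Proof.* For the upper bound we may take $n$ large, and consider a strategyproof mechanism with hit probability $\lambda\ge1/\ln n$. Let $\tau=s\ln n/(4Aq)$. The left side of (1) is at most $n^{1-s/(2q)}$ times a fixed power of $\ln n$, so Lemma 3 applies. Lemma 1(b), with $\ell=4$, gives $\lambda\tau/2\le16$, as required.

For the lower bound, choose $T(\mathbf x)$ with probability proportional to $1$, and $x_{[j]}$ with probability proportional to $1/j^*$. These numbers sum to at most $3+2\ln n$. At a profile that is not unanimous, implicit differentiation gives
$$\frac{\partial T}{\partial x_i}=\frac{|x_i-T|^s}{\sum_l|x_l-T|^s}.$$
If agent $i$ has rank $j$, then at least $j^*$ agents are at least as far from $T$ as he is, so this derivative is at most $1/j^*$. As one report moves from $x_i$ to $x_i'$, the profile is unanimous at most once. Integrating,
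$$|T(\mathbf x')-T(\mathbf x)|\le\sum_j|x'_{[j]}-x_{[j]}|/j^*.$$
By Lemma 2, the agent loses at least as much on the order statistics as he can gain on the optimum. ∎

### 3.2 A Lower Bound on the Approximation Ratio

In the final profile of Lemma 3, almost all agents are very close to the optimum, while the facility is far from it in expectation. This forces a large approximation ratio.

**Theorem 2.** *For $2<p<\infty$, every strategyproof mechanism for $n$ agents with hit probability at least $\alpha>0$ has approximation ratio at least $c\,\alpha(\alpha n)^\beta$.*

*Proof.* The ratio $\rho$ is at least $1$. So we may assume that $n$ is large and that $\alpha(\alpha n)^\beta>1$, that is, $1/\alpha<n^{s/(p^2-2)}$. We apply Lemma 3 with $\lambda=\alpha$ and $\tau=1$. Condition (1) holds because $J\le2/\alpha$ and $2p-3<p^2-2$, so that
$$Jk=n^{1/q}J^{(2p-3)/q}=o(n).$$
Since $G_f\ge0$, we obtain a profile $\mathbf x$, with optimum $T$, such that
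$$\mathbb E_{y\sim f(\mathbf x)}|y-T|\ge\alpha/2,\qquad sc(\mathbf x,T)\le Ck^{1/p}.$$
The triangle inequality gives $n^{1/p}|y-T|\le sc(\mathbf x,y)+sc(\mathbf x,T)$. Taking expectations,
$$2\rho\ge\rho+1\ge c\,\alpha\,(n/k)^{1/p}=c\,\alpha\,(n/J)^{\beta}\ge c\,\alpha(\alpha n)^\beta.\qquad∎$$

### 3.3 A Matching Mechanism

The mechanism of Theorem 1 does not attain this bound, because it chooses each extreme report as often as it chooses the optimum. To do better, we first spread some probability around the median. We then collapse onto the optimum a uniform slice of it, taken from a short interval centered at the optimum. Agents outside this interval are indifferent to the collapse, and agents inside it can gain very little. A much lighter lottery over order statistics then suffices to deter them. Offsetting a small gain by a penalizing lottery is an idea used in [5, 8, 9]; the collapse is what makes the gain small enough here.

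**Parameters.** Let $\Lambda=\ln n$, and fix $\lambda$ with $n^{-\beta/(1+\beta)}\le\lambda\le1/\Lambda$. Set
$$\omega=(\lambda n)^{-1/q},\qquad k=n\omega^s=\frac1{\lambda\omega},\qquad a=\frac{s^2}{q^2}<1,\qquad R=\Lambda^{1/a}.$$
Since $\omega\le n^{-c}$, for large $n$ we have $1\le k\le n/2$ and $1\le R\le\omega^{-1/q}$. Define
$$b_j=\frac\lambda j\min\Big\{1,\Big(\frac jk\Big)^{1/q}\Big\}+\frac1j\Big(\frac jn\Big)^{1/q}\quad(1\le j\le n),\qquad v_j=\frac\omega k\Big(\frac jk\Big)^{1/s}\quad(1\le j\le k).$$
The sequence $b_j$ is decreasing, and $\sum_jb_j\le\lambda(1+\ln n)+q\le C$. For $j\le k$,
$$Rv_j\le\frac{\omega^{s/q}}k=\frac1k\Big(\frac kn\Big)^{1/q}\le b_j.\tag{2}$$
Let $\varepsilon=v_1/\sum_jb_j$, and note that $\varepsilon\ge n^{-C}$.

For a profile $\mathbf x$, let $T=T(\mathbf x)$, let $M=x_{[\lceil n/2\rceil]}$ be the median, and let $d_j=x_{[n+1-j]}-x_{[j]}$ for $j\le n/2$. Put
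$$S=\sum_{j\le n/2}b_jd_j,\qquad V=\sum_{j\le k}v_jd_j,\qquad W=|T-M|+V,\qquad\delta=\lambda W\min\{\Lambda,(W/V)^a\}.$$
We have $V>0$ unless $\mathbf x$ is unanimous, in which case we set $\delta=0$. Always $\delta\le W$.

**The mechanism.** Write $[y]$ for the unit mass at $y$. We use the following measures.

- $\nu=[M]+\sum_{j=1}^nb_{j^*}[x_{[j]}]$.
- $\mu_1$ is the image of $(1+|t|)^{-1-a}\,dt$ on $[-2R,2R]$ under $t\mapsto M+Vt$.
- $\mu_2$ is the image of $\Lambda^{-1}(\varepsilon+|t|)^{-1}\,dt$ on $[-6,6]$ under $t\mapsto M+St$.
- $U$ is the uniform distribution on $[T-\delta,T+\delta]$, or $[T]$ if $\delta=0$.

The mass of each is at most $C$ and does not depend on $\mathbf x$. For a constant $Q\ge1$, to be chosen in Lemma 5, let
$$\sigma_{\mathbf x}=Q\nu+(2\mu_1+2\mu_2-\lambda U)+\lambda[T].$$
The total mass $Z$ of $\sigma_{\mathbf x}$ does not depend on $\mathbf x$. The mechanism is $f(\mathbf x)=\sigma_{\mathbf x}/Z$. Part (c) of the next lemma shows that it is well defined and has hit probability at least $\lambda/Z$.

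**Lemma 4.** *Let $D=\sum_i|x_i-T|^s$. For every profile:*

*(a) $\varepsilon S\le V\le S/R$ and $|T-M|\le2S$, and hence $W\le3S$;*

*(b) $D\ge c\,nW^s$;*

*(c) the measure $2\mu_1+2\mu_2-\lambda U$ is nonnegative.*

*Proof.* (a) We have $\varepsilon S\le v_1d_1\le V$, and $RV\le S$ by (2). Let $\Sigma=\sum_{j\le n/2}j^{1/q-1}d_j$, so that $\Sigma\le n^{1/q}S$. Since $d_j$ is nonincreasing, $j^{1/q}d_j\le\Sigma$ for each $j$. Therefore
$$\sum_jd_j^q=\sum_j(j^{1/q}d_j)^{q-1}\,j^{1/q-1}d_j\le\Sigma^q.$$
Suppose $T>M$; the other case is symmetric. At least $n/2$ agents lie at or below $M$. If the $j$th largest report exceeds $T$, then $j\le n/2$ and the excess is at most $d_j$. Thus $F_{\mathbf x}(T)=0$ gives $(n/2)|T-M|^q\le\sum_jd_j^q\le nS^q$.

(b) At least $n/2$ agents are at distance at least $|T-M|$ from $T$, so $|T-M|\le(2D/n)^{1/s}$. Both $x_{[n+1-j]}-T$ and $T-x_{[j]}$ are at most $(D/j)^{1/s}$, so $d_j\le2(D/j)^{1/s}$. Hence $V\le2\omega(D/k)^{1/s}=2(D/n)^{1/s}$.

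(c) Suppose $\mathbf x$ is not unanimous. The density of $\lambda U$ is $\lambda/(2\delta)$, and every $y$ in its support satisfies $V+|y-M|\le W+\delta\le2W$. If $W/V\le R$, then $y$ is in the support of $\mu_1$, and the density of $2\mu_1$ there is
$$\frac{2V^a}{(V+|y-M|)^{1+a}}\ge\frac{V^a}{2W^{1+a}}=\frac\lambda{2\delta}.$$
If $W/V>R$, then $\delta=\lambda\Lambda W$. By (a), $y$ is in the support of $\mu_2$, and the density of $2\mu_2$ there is
$$\frac2{\Lambda(\varepsilon S+|y-M|)}\ge\frac1{\Lambda W}=\frac\lambda\delta.$$
At a unanimous profile all the measures are concentrated at one point, and their masses are the same as at any other profile. ∎

**Lemma 5.** *There is a constant $Q$, depending only on $p$, for which $f$ is strategyproof.*

*Proof.* Let an agent at $z$ report $z+r$. We take $r>0$, the other case being symmetric. Primes refer to the new profile. By Lemma 2, the agent's cost under $\nu$ increases by exactly
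$$B=|M'-M|+\sum_jb_{j^*}|x'_{[j]}-x_{[j]}|.$$
It suffices to show that his gain from the remaining terms of $\sigma_{\mathbf x}$ is at most $CB$.

By the definitions and (2), each of $|M'-M|$, $|S'-S|$ and $R|V'-V|$ is at most $B$. Comparing the images of each value of $t$, we see that his cost under $2\mu_1+2\mu_2$ changes by at most $CB$.

His cost under $[T]-U$ is
$$P(T,\delta)=-\frac{\max\{0,\ \delta-|z-T|\}^2}{2\delta},\qquad P(T,0)=0.$$
This lies in $[-\delta/2,0]$ and is $1$-Lipschitz in each variable. If $|z-T'|\ge\delta'$, then $P(T',\delta')=0$ and he gains nothing from this term. So assume $|z-T'|<\delta'$; in particular, $\mathbf x'$ is not unanimous.

As a function of $(W,V)$ on the cone $0\le V\le W$, the radius $\delta$ is $2$-Lipschitz in $W$ and $R$-Lipschitz in $V$. Indeed, where $W/V<R$ its partial derivatives are bounded in absolute value by $(1+a)\lambda\Lambda$ and $a\lambda\Lambda R$, and elsewhere $\delta=\lambda\Lambda W$. Hence $|\delta'-\delta|\le2(T'-T)+5B$, and
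$$P(T,\delta)-P(T',\delta')\le3m+5B,\qquad\text{where } m=\min\{\delta',\,T'-T\}.$$
It remains to prove that $\lambda m\le CB$.

Let $j\ge1$ be the number of reports in $\mathbf x'$ that are at least $z+r/2$. The misreport raises the sum of the $j$ largest reports by at least $r/2$. Each of these order statistics has coefficient at least $b_j$ in $B$, so $B\ge rb_j/2$. It is therefore enough to show that
$$m\le C\,\frac rj\min\Big\{1,\Big(\frac jk\Big)^{1/q}\Big\}.\tag{3}$$
Note that (3) holds whenever $m\le Cr/\max\{j,k\}$, and in particular whenever $m\le Cr/n$.

For any $u$, at least a third of the interval $[u,u+m]$ consists of points of absolute value at least $|u|/2$. Integrating $\psi'$ gives $\psi(u+m)-\psi(u)\ge cm|u|^s$. Let $y=T'-m$. Summing this inequality over $u=x_i'-T'$ gives $F_{\mathbf x'}(y)\ge cmD'$. On the other hand, $y\ge T$, so $F_{\mathbf x}(y)\le0$. As $|z-y|\le2\delta'$,
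$$F_{\mathbf x'}(y)\le\psi(z+r-y)-\psi(z-y)\le qr(r+2\delta')^s.$$
Since $\delta'\le W'$, we conclude that
$$m\le C\,r\,(r+W')^s/D'.\tag{4}$$

If $W'\ge r/8$, then (4) and Lemma 4(b) give $m\le Cr/n$, and we are done. Assume now that $W'<r/8$. Then (4) gives $m\le Cr^q/D'$, and the $j$ largest reports in $\mathbf x'$ exceed $T'$ by at least $3r/8$. There are three cases.

1. $j\ge k$. Since $D'\ge j(3r/8)^s$, we get $m\le Cr/j$.

2. $j<k$ and $W'\ge\omega r$. Lemma 4(b) gives $D'\ge cn\omega^sr^s=ckr^s$, so $m\le Cr/k$.

3. $j<k$ and $W'<\omega r$. Since $x'_{[j]}\le M'\le T'+r/8$, we have $d'_j\ge r/4$. Therefore $V'\ge(r/4)\sum_{i\le j}v_i\ge c\,\omega r\,(j/k)^{q/s}$. Using $\lambda\omega=1/k$ and $aq/s=1-1/q$,
$$m\le\delta'\le\lambda W'(W'/V')^a\le C\,\frac rk\Big(\frac kj\Big)^{1-1/q}=C\,\frac rj\Big(\frac jk\Big)^{1/q}.$$

In each case (3) holds. ∎

**Theorem 3.** *Let $2<p<\infty$. There is $c_0>0$ such that, for all large $n$ and all $0<\alpha\le c_0/\ln n$, some strategyproof mechanism has hit probability at least $\alpha$ and approximation ratio at most $C(1+\alpha(\alpha n)^\beta)$. By Theorem 2, this ratio is optimal up to a factor depending only on $p$.*

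*Proof.* Consider the mechanism above, with $Q$ as in Lemma 5. Then $1\le Z\le Z_0$ for a constant $Z_0$. Let $E=\sum_jb_{j^*}|x_{[j]}-T|$, and note that $S\le E$. Discarding the term $-\lambda U$, and using Lemma 4(a) and then Hölder's inequality,
$$\mathbb E_{y\sim f(\mathbf x)}|y-T|\le C(E+|T-M|+RV+S)\le CE\le C\,\|b\|_{p/q}\;sc(\mathbf x,T).$$

To bound the norm, observe that $(1-1/q)\,p/q=1-1/q^2$. So for $h\ge1$, the sequence $(h^{-1/q}j^{1/q-1})_{j\le h}$ has $\ell_{p/q}$ norm at most $Ch^{-1/q}h^{1/(pq)}=Ch^{-1/p}$. We use this with $h=k$ and with $h=n$. The sequence $(1/j)_{j>k}$ has norm at most $Ck^{-1/p}$. Hence
$$\|b\|_{p/q}\le C(\lambda k^{-1/p}+n^{-1/p}).$$
Since $sc(\mathbf x,y)\le sc(\mathbf x,T)+n^{1/p}|y-T|$, the approximation ratio is at most
$$C\big(1+\lambda(n/k)^{1/p}\big)=C\big(1+\lambda(\lambda n)^\beta\big).$$

Finally, take $c_0=1/Z_0$ and $\lambda=\max\{Z_0\alpha,\,n^{-\beta/(1+\beta)}\}$. The hit probability is at least $\lambda/Z\ge\alpha$, and $\lambda(\lambda n)^\beta\le\max\{C\alpha(\alpha n)^\beta,1\}$. ∎

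**Corollary 1.** *Fix $2<p<\infty$ and $\rho>2^{1-1/p}$. The supremum of the hit probabilities of strategyproof mechanisms with approximation ratio at most $\rho$ is $\Theta(n^{-(p-2)/(p^2-2)})$, with constants depending on $p$ and $\rho$.*

*Proof.* The upper bound follows from Theorem 2. For the lower bound, Theorem 3 with $\alpha=n^{-\beta/(1+\beta)}$ gives a mechanism with constant ratio. Run it with a sufficiently small constant probability, and otherwise choose the median, whose ratio is at most $2^{1-1/p}$ [4, Theorem 1]. ∎

## 4 The Case $1<p<2$

Now $q<1$, and it is the agents closest to the optimum that have the most influence on it. A tight cluster of $m$ agents at the optimum behaves, after magnification, like a separate instance with $m$ agents. We use this to show that multiplying the number of agents by a constant reduces the attainable weight by a constant factor.

Let $\kappa_n$ be the supremum of those $\lambda$ for which a $\lambda$-system for $n$ agents exists. Then $0<\pi_p(n)\le\kappa_n\le1$. We write $\mathbf 1$ for the all-ones vector in $\mathbb R^m$.

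**Lemma 6.** *Let $G$ be a $\lambda$-system for $n$ agents, with $\lambda>0$. Let $\mathbf x=(\mathbf y,t\mathbf 1)$ have exactly $m$ agents at $t=T(\mathbf x)$, where $2\le m<n$. As $(z,\mathbf u)\to(t,t\mathbf 1)$, let $g^+$ be the upper limit of the right derivative of $G(\cdot,(\mathbf y,\mathbf u))$ at $z$, and let $g^-$ be the lower limit of the left derivative. Then*
$$g^+-g^-\ge2\lambda/\kappa_m.$$
*In particular, $\kappa_n\le\kappa_m$ whenever $m\ge2$ and $n\ge m+2$.*

*Proof.* For $\eta>0$ and $\mathbf u\in\mathbb R^m$, put $\mathbf x_\eta(\mathbf u)=(\mathbf y,t\mathbf 1+\eta\mathbf u)$ and
$$G_\eta(z,\mathbf u)=\frac{G(t+\eta z,\mathbf x_\eta(\mathbf u))-G(t,\mathbf x)}\eta.$$
This is a cost system for $m$ agents. Its weight is at least $\lambda$ at $T_\eta(\mathbf u)=(T(\mathbf x_\eta(\mathbf u))-t)/\eta$.

No coordinate of $\mathbf y$ equals $t$, so $F_{\mathbf y}$ is smooth near $t$. It also vanishes at $t$. For fixed $z$ and $\mathbf u$, therefore,
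$$F_{\mathbf x_\eta(\mathbf u)}(t+\eta z)=\eta^qF_{\mathbf u}(z)+O(\eta).$$
Since $q<1$, it follows that $T_\eta(\mathbf u)\to T(\mathbf u)$ as $\eta\to0$.

By Lemma 1(b), $G_\eta(z,\mathbf u)$ is bounded in $\eta$ for each $(z,\mathbf u)$. By Tychonoff's theorem, $G_\eta$ has a pointwise limit $G_0$ along some subnet with $\eta\to0$. The conditions defining a cost system pass to this limit. So does the convexity of $G_\eta(\cdot,\mathbf u)-\lambda|\cdot-T_\eta(\mathbf u)|$, and hence $G_0$ is a $\lambda$-system.

All slopes of $G_0$ lie in $[g^-,g^+]$. As $\lambda>0$, this forces $g^+>g^-$. The function
$$\frac{2G_0(z,\mathbf u)-(g^++g^-)z}{g^+-g^-}$$
is then a $2\lambda/(g^+-g^-)$-system for $m$ agents, which proves the inequality.

For the last claim, let $\mathbf y$ place $n-m$ agents on exactly two points, and let $t=T(\mathbf y)$, which lies strictly between them. Since $g^+-g^-\le2$, we get $\lambda\le\kappa_m$. ∎

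The slopes $g^+$ and $g^-$ may occur at different nearby profiles. The next lemma collects them at a single profile.

**Lemma 7.** *Suppose there is a $\lambda$-system for $n$ agents, with $\lambda>0$. Then there is a cost system $\bar G$ for $n$ agents whose weight at $T(\mathbf x)$ is at least $\lambda/\kappa_m$ whenever exactly $m$ agents are at $T(\mathbf x)$ and $2\le m<n$.*

*Proof.* Let $G$ be the given system, and define
$$\bar G(z,\mathbf x)=\lim_{\eta\downarrow0}\ \sup\{G(z,\mathbf x'):\|\mathbf x'-\mathbf x\|_\infty\le\eta\}.$$
This is finite by Lemma 1(b), and it is convex and $1$-Lipschitz in $z$. To verify the inequality of Definition 1, choose $\mathbf x^j\to\mathbf x$ with $G(x_i,\mathbf x^j)\to\bar G(x_i,\mathbf x)$, and take upper limits in $G(x_i^j,\mathbf x^j)\le G(x_i^j,(x_i',\mathbf x^j_{-i}))$. So $\bar G$ is a cost system.

Let $\mathbf x=(\mathbf y,t\mathbf 1)$ have exactly $m$ agents at $t=T(\mathbf x)=T(\mathbf y)$. Choose $(\mathbf y^j,\mathbf u^j)\to\mathbf x$ with $G(t,(\mathbf y^j,\mathbf u^j))\to\bar G(t,\mathbf x)$. Then $t_j=T(\mathbf y^j)\to t$, and for large $j$ no coordinate of $\mathbf y^j$ equals $t_j$. Lemma 6 applies to $(\mathbf y^j,t_j\mathbf 1)$ and gives slopes $g_j^\pm\in[-1,1]$. Passing to a subsequence, we may assume that $g_j^\pm\to g^\pm$, where $g^+-g^-\ge2\lambda/\kappa_m$.

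Choose $(z_j,\mathbf v^j)$ within $1/j$ of $(t_j,t_j\mathbf 1)$, such that the right derivative of $G(\cdot,(\mathbf y^j,\mathbf v^j))$ at $z_j$ is at least $g_j^+-1/j$. The profiles $(\mathbf y^j,\mathbf v^j)$ and $(\mathbf y^j,\mathbf u^j)$ differ only in reports that tend to $t$. So Lemma 1(b) gives $G(z_j,(\mathbf y^j,\mathbf v^j))\to\bar G(t,\mathbf x)$. By convexity, for every $h>0$,
$$\bar G(t+h,\mathbf x)\ge\limsup_jG(t+h,(\mathbf y^j,\mathbf v^j))\ge\bar G(t,\mathbf x)+g^+h.$$
In the same way, $\bar G(t-h,\mathbf x)\ge\bar G(t,\mathbf x)-g^-h$. The weight at $t$ is therefore at least $(g^+-g^-)/2$. ∎

We next show that the weights produced by Lemma 7 cannot all be close to $1$.

**Lemma 8.** *There are an integer $K\ge2$ and $\theta\in(0,1)$, depending only on $p$, with the following property. For every $m\ge1$ and every cost system for $Km$ agents, there is a profile $\mathbf x$, not unanimous, such that the number of agents at $T(\mathbf x)$ is a positive multiple of $m$ and the weight at $T(\mathbf x)$ is at most $\theta$.*

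*Proof.* Begin with three agents, and let $t(l,r)=T(-l,0,r)$ for $l,r\ge0$. With $\xi=1/(1+2^{1/q})$, we have $t(0,r)=\xi r$ and $t(l,0)=-\xi l$. If $t$ were a function of $l$ plus a function of $r$, it would equal $\xi(r-l)$. But $t(l,r)=1$ along the curve $r=1+(1+(1+l)^q)^{1/q}$, on which $r-l$ is unbounded because $q<1$.

By continuity, there is therefore a rectangle $[l,l']\times[r,r']\subset(0,\infty)^2$ such that the values $t_1,t_2,t_3,t_4$ of $t$ at the corners $(l,r),(l,r'),(l',r'),(l',r)$ satisfy
$$\Gamma:=t_2+t_4-t_1-t_3\ne0.\tag{5}$$
The quantity $\Gamma$ is additive under subdivision, so (5) holds for arbitrarily small subrectangles. On the original rectangle, the optimum stays a positive distance from both outer agents. Passing to a small enough subrectangle, we may thus also assume that
$$t_1,t_2,t_3,t_4\in(-l,r).\tag{6}$$

We now arrange for each of the four optima to be occupied. Replace each of the three agents by $h$ copies. Add four more agents, at positions $e_1,\dots,e_4\in[-l',r']$ that are the same in all four profiles. The map from $(e_1,\dots,e_4)$ to the four optima is a continuous self-map of $[-l',r']^4$, and so has a fixed point by Brouwer's theorem. As $h\to\infty$, the four optima tend to their previous values, uniformly in $(e_1,\dots,e_4)$. Fix a large $h$ and a fixed point, and put $K=3h+4$. The new optima, again called $t_1,\dots,t_4$, satisfy (5) and (6), and each is occupied by an agent.

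Finally, replace every agent by $m$ copies. This does not change the optima. Call the resulting profiles $\mathbf x^1,\dots,\mathbf x^4$, with indices taken modulo $4$.

Let $G$ be a cost system, and let $\lambda$ be the smallest of its four weights at these optima. Each function $H_i=G(\cdot,\mathbf x^i)-\lambda|\cdot-t_i|$ is $(1-\lambda)$-Lipschitz. The step from $\mathbf x^i$ to $\mathbf x^{i+1}$ moves agents from a single point $z_i$, where $(z_1,z_2,z_3,z_4)=(r,-l,r',-l')$. Summing Lemma 1(a) around the cycle gives
$$\lambda\sum_i\big(|z_i-t_i|-|z_i-t_{i+1}|\big)\le\sum_i\big(H_{i+1}(z_i)-H_{i+1}(z_{i+1})\big)\le4(1-\lambda)(l'+r').$$
By (6), the left side equals $2\lambda\Gamma$. Traversing the cycle backwards gives the same bound for $-2\lambda\Gamma$. Hence
$$\lambda\le\theta:=\frac{2(l'+r')}{|\Gamma|+2(l'+r')}<1.\qquad∎$$

**Theorem 4.** *For every $1<p<2$ there is $\gamma>0$ such that, for all $n\ge2$,*
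$$\frac1{n+1}\le\pi_p(n)\le Cn^{-\gamma}.$$

*Proof.* The lower bound is the example of Section 2. For the upper bound, let $m\ge2$, and suppose there is a $\lambda$-system for $Km$ agents with $\lambda>0$. Apply Lemma 8 to the system $\bar G$ of Lemma 7. For some integer $j$ with $1\le j<K$, we obtain $\lambda/\kappa_{jm}\le\theta$. Either $j=1$ or $jm\ge m+2$, so $\kappa_{jm}\le\kappa_m$ by Lemma 6. Thus
$$\kappa_{Km}\le\theta\kappa_m,$$
and $\kappa_{2K^i}\le\theta^i$ for all $i\ge0$. Given $n\ge4$, take the largest $i$ with $2K^i+2\le n$. By Lemma 6, $\pi_p(n)\le\kappa_n\le\theta^i\le Cn^{-\gamma}$, where $\gamma=\ln(1/\theta)/\ln K$. ∎

Theorems 1 and 4, together with the mechanisms of [5, 7, 9] recalled in the introduction, give the following classification.

**Corollary 2.** *Let $1\le p\le\infty$. Strategyproof mechanisms can choose an optimal location with probability bounded away from zero, over all profiles and all numbers of agents, if and only if $p\in\{1,2,\infty\}$.*

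They also extend Theorem 3 of [4] to all the remaining exponents, and to lotteries over reports that depend on the profile.

**Corollary 3.** *Let $1<p<\infty$ and $p\ne2$. For each $n$, let $f_n$ be a strategyproof mechanism that chooses $T(\mathbf x)$ with a probability $\lambda_n$ independent of $\mathbf x$, and otherwise chooses a reported location by an arbitrary rule. Then the supremum over $n$ of the approximation ratios of the $f_n$ is at least $2^{1-1/p}$.*

*Proof.* We have $\lambda_n\le\pi_p(n)\to0$. With half the agents at $0$ and half at $1$, the ratio is $\lambda_n+(1-\lambda_n)2^{1-1/p}$. ∎

## 5 Discussion

The main gap in our results is the exponent for $1<p<2$. We have shown that the decay is polynomial, but we have not determined its rate, and we do not know whether the bound $1/(n+1)$ can be improved by a power of $n$. For $p>2$ the orders of magnitude are settled, and one may ask whether $\pi_p(n)\ln n$ converges. All our constants depend on $p$. It would be interesting to describe the transition when $p$ approaches $1$, $2$ or $\infty$ as $n$ grows.

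The mechanism of Section 3.3 may place the facility outside the convex hull of the reports. We have not determined whether the same tradeoff can be attained inside it.

Finally, our results do not determine the best randomized approximation ratio for general $p$. They do restrict the mechanisms that could attain it. For $p\notin\{1,2,\infty\}$, every strategyproof mechanism whose ratio is bounded independently of $n$ must, on some profile, choose the optimum with polynomially small probability.
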